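\documentclass[11pt, a4paper]{article}

\title{Lower bounds for stable finite-range\\inner-iteration preconditioning\\of sparse linear systems and least squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}
\maketitle

\begin{abstract}
Inner iterations and incomplete factorizations solve triangular systems, and so lie outside the lower bounds for matrix-vector methods.
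We bound from below the work of methods built from sparse products and sparse triangular solves, whose orderings and entries may be chosen with full knowledge of the coefficient matrix.
We assume that these steps are fixed before the right-hand side is given, and that they couple only unknowns within distance $p \geq 2$ in the underlying graph.
We also assume stability: the number of steps, the outer coefficients, and the norms of the matrices and of the triangular inverses are at most a prescribed number $\Gamma$.
For explicit sparse positive definite matrices of condition number at most $\kappa$, whose order $n$ is exponential in $p \Gamma^8$, such a method needs $\Omega(n \sqrt{\kappa} \log(1/\varepsilon) / \log p)$ operations to reach relative error $\varepsilon \leq 1/50$.
Hence, for fixed $p$, the unpreconditioned conjugate gradient method is optimal in this class up to a constant factor.
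The result covers SSOR inner iterations with every ordering, relaxation parameter, and number of steps.
Under the same assumptions, we obtain $\Omega(n \kappa \log(1/\varepsilon) / \log p)$ for symmetric indefinite systems, and for least squares and minimum-norm solution problems of full or deficient rank.

\smallskip
\noindent \textbf{Keywords:} Inner iterations, Incomplete factorizations, Krylov subspace methods, Least squares problems, Lower bounds, Ramanujan graphs.

\noindent \textbf{AMS subject classifications:} 65F08, 65F10, 65F20, 65F50, 68Q17.
\end{abstract}

\section{Introduction.}
Consider a sparse linear system
\begin{align}
	\mathbf{A} \mathbf{x} = \mathbf{b},
	\label{eq:sys}
\end{align}
where $\mathbf{A} \in \mathbb{R}^{n \times n}$ is symmetric, has $O(1)$ nonzero entries in each row, and has condition number at most $\kappa$.

If $\mathbf{A}$ is symmetric and positive definite (SPD), the conjugate gradient (CG) method \cite{HestenesStiefel1952} reduces the $\mathbf{A}$-norm of the error by a factor $\varepsilon$ in $O(n \sqrt{\kappa} \log(1/\varepsilon))$ operations.
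If $\mathbf{A}$ is indefinite, the minimal residual (MINRES) method \cite{PaigeSaunders1975} does so for the residual, and Craig's method (CGNE) \cite{Craig1955} for the error, in $O(n \kappa \log(1/\varepsilon))$ operations.
The latter count also applies to CGLS for least squares problems
\begin{align}
	\min_{\boldsymbol{x}} \| \boldsymbol{b} - A \boldsymbol{x} \|_2,
	\label{eq:ls}
\end{align}
and to CGNE for minimum-norm solution problems
\begin{align}
	\min \| \boldsymbol{x} \|_2 \quad \mbox{subject to} \quad A \boldsymbol{x} = \boldsymbol{b},
	\label{eq:mn}
\end{align}
when $A$ has $O(n)$ nonzero entries and $\kappa_2(A) = \| A \|_2 \| A^\dag \|_2 \leq \kappa$.

To reduce this work, one can precondition by $\ell$ steps of a stationary iterative method such as symmetric successive overrelaxation (SSOR) \cite{BjorckElfving1979, MorikuniHayami2013}.
Morikuni \cite{Morikuni2015} determined when such inner iterations with a symmetric splitting matrix give a definite preconditioner, and bounded the convergence in terms of the spectrum of the iteration matrix.
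These bounds do not say whether the total work can be lowered in order by a good choice of the splitting.
For special matrices it can.
A tridiagonal SPD system is solved by two bidiagonal solves.
Generalized SSOR replaces $\sqrt{\kappa}$ by $\kappa^{1/4}$ for model elliptic problems \cite{Axelsson1972}.
Diagonally dominant matrices have sparse approximate Cholesky factors of constant quality \cite{KyngEtAl2016}.
We ask whether some choice of orderings, relaxation parameters, and triangular factors gives such a gain for every sparse matrix.

The known lower bounds leave this question open.
Those of \cite{NemirovskyYudin1983, BravermanEtAl2020}, and the recent sharp bound of Derezi\'{n}ski, Epperly, and Meyer \cite{DerezinskiEpperlyMeyer2026}, concern methods that see the matrix only through matrix-vector products.
The bounds for incremental and coordinate methods in \cite{WoodworthSrebro2016, LeeSidford2013} hide the problem behind an oracle or draw the coordinates at random.
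Locality arguments \cite{ScamanEtAl2017, Ruede2026} rest on information moving across one edge per iteration, whereas one triangular solve can carry it across the whole graph.
Greenbaum and Rodrigue \cite{GreenbaumRodrigue1989} computed optimal preconditioners of a given pattern for model problems.
Kyng and Zhang \cite{KyngZhang2017} showed by reductions that several structured systems are as hard as general ones, which does not give a lower bound.

In this paper, we answer the question in the negative for a wide class of methods, specified in Definition~\ref{def:method}.
A method may use unlimited preprocessing, auxiliary unknowns, a different sparse matrix and ordering in every step, and outer coefficients that depend arbitrarily on $\mathbf{b}$.
There are three restrictions.
The matrices do not depend on $\mathbf{b}$.
They couple only unknowns at graph distance at most $p$.
The number of steps, the relevant norms, and the outer coefficients are at most $\Gamma$.
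Let $\kappa \geq 37$, $\varepsilon \leq 1/50$, $p \geq 2$, and $\Gamma \geq 3 \kappa \log(1/\varepsilon)$.
We exhibit SPD matrices of order $n = \exp(\Theta(p \Gamma^8))$ on which every such method needs
\begin{align}
	\Omega \left( \frac{n \sqrt{\kappa} \log(1/\varepsilon)}{\log p} \right)
	\label{eq:informal}
\end{align}
operations, with an absolute implied constant.
The bound does not deteriorate as $\Gamma$ grows.
For fixed $p$ it matches CG, and letting $p$ be any power of $\kappa$ loses only a factor $\log \kappa$.
As far as we know, no bound of this order was available for methods that solve triangular systems with freely chosen entries.

The matrices are defined on expander graphs without short cycles.
The solution at a vertex then depends on the data along all paths of length about $\sqrt{\kappa} \log(1/\varepsilon)$.
A triangular solve can follow some long paths, but we show that a method with little work follows at most half of them.
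We cut the computation into stages, as in \cite{HongKung1981}, and approximate the solves within a stage by polynomials, as in \cite{DemkoMossSmith1984}.
We then combine Stallings' folding of graphs \cite{Stallings1983} with the standard bound for walks confined to small sets in an expander \cite[Section~3]{HooryLinialWigderson2006}.

Section~\ref{sec:sym} proves the bounds for definite and indefinite systems, and specializes them to splitting matrices and SSOR.
Sections~\ref{sec:ls} and \ref{sec:mn} treat \eqref{eq:ls} and \eqref{eq:mn}.
Section~\ref{sec:conc} gives conclusions and states what remains open.

\section{Lower bounds for symmetric linear systems.} \label{sec:sym}
We write $\| \cdot \|$ for the $2$-norm, $\| \cdot \|_\Fr$ for the Frobenius norm, $\langle \mathbf{Y}, \mathbf{Z} \rangle = \tr (\mathbf{Y}^\T \mathbf{Z})$, and $\nnz$ for the number of nonzero entries.
Logarithms are natural, and initial iterates are zero.

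\subsection{Methods of finite range.}
Let $G$ be a graph with $n$ vertices.
Every vector index is located at a vertex of $G$, and any number of indices may share a vertex.
A matrix has \emph{range} at most $p$ if the row and column indices of each nonzero entry are located within distance $p$ of each other.
Its \emph{cost} is the number of nonzero entries whose two indices are located at different vertices.
We call a square matrix \emph{triangular} if it is lower triangular in some ordering of the indices.

\begin{definition} \label{def:method}
A \emph{$(p, \Gamma)$-method} consists of real matrices $\mathbf{J}_\mathrm{in}$, $\mathbf{J}_\mathrm{out}$ of range $0$ and norm at most $1$, and real square matrices $\mathbf{S}_1, \dots, \mathbf{S}_m$ with $m \leq \Gamma$.
Each step $\mathbf{S}_j$ is one of the following.
\begin{enumerate}
	\item A \emph{product}: $\mathbf{S}_j = \mathbf{F}_j$, where $\mathbf{F}_j$ has range at most $p$ and $\| \mathbf{F}_j \| \leq \Gamma$.
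	\item A \emph{solve}: $\mathbf{S}_j = \mathbf{F}_j^{-1}$, where $\mathbf{F}_j$ is triangular, has range at most $p$, and satisfies $\| \mathbf{F}_j \| \leq \Gamma$ and $\| \mathbf{F}_j^{-1} \| \leq \Gamma$.
	\item A \emph{low-rank step}: $\mathbf{S}_j$ has arbitrary range, rank at most $n^{0.99}$, and norm at most $\Gamma$.
\end{enumerate}
For an input $\mathbf{b}$, the method computes
\begin{align*}
	\mathbf{z}_0 = \mathbf{J}_\mathrm{in} \mathbf{b}, \qquad
	\mathbf{z}_j = \mathbf{S}_j \sum_{i < j} \alpha_{ji} \mathbf{z}_i \quad (1 \leq j \leq m),
\end{align*}
and returns $\mathbf{J}_\mathrm{out} \sum_{i \leq m} \alpha_{m+1, i} \mathbf{z}_i$.
The coefficients $\alpha_{ji} \in \mathbb{C}$ are arbitrary functions of $\mathbf{b}$ with $| \alpha_{ji} | \leq \Gamma$.
The \emph{work} $W$ is the sum of the costs of the $\mathbf{F}_j$ in the products and solves.
\end{definition}

The work is at most the number of operations in the usual implementation.
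Preprocessing, inner products, operations within a vertex, and low-rank steps such as deflation are free.
Rectangular matrices, such as restrictions to coarse levels, are included by padding with zeros.

\subsection{Coefficient matrices.}
We use the following result.
The girth of a graph is the length of its shortest cycle.

\begin{lemma}[\cite{LubotzkyPhillipsSarnak1988}] \label{lm:lps}
For each prime $q \equiv 1 \pmod{20}$, there is an explicit connected $6$-regular graph with $n = q (q^2 - 1) / 2$ vertices and girth at least $2 \log_5 q$.
Every eigenvalue of its adjacency matrix other than the simple eigenvalue $6$ has modulus at most $2 \sqrt{5}$.
\end{lemma}

Throughout the rest of the paper, we fix real numbers $\sigma$, $\varepsilon$, integers $p$, $\Gamma$, and a graph $G$ from Lemma~\ref{lm:lps} such that
\begin{align}
	0 < \sigma \leq 1, \quad 0 < \varepsilon \leq \frac{1}{50}, \quad p \geq 2, \quad \Gamma \geq \frac{100 \log(1/\varepsilon)}{\sigma^2}, \quad \mathrm{girth}(G) \geq p \Gamma^8.
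	\label{eq:par}
\end{align}
One can take $n = \exp(O(p \Gamma^8))$.
For $1 \leq r < \mathrm{girth}(G) / 2$, exactly $6 \cdot 5^{r-1}$ vertices are at distance $r$ from a given vertex.
Hence $n \geq \exp(p \Gamma^8 / 2)$.
We set
\begin{align}
	\eta = e^{-\Gamma^2}, \qquad C_0 = 2 \cdot 10^6, \qquad W_* = \frac{n \log(1/\varepsilon)}{C_0 \, \sigma \log p},
	\label{eq:Wstar}
\end{align}
and note that $n^{-0.005} \leq \eta$ and $6^{p+1} \leq n / 800$.
We have not optimized the constants.

Let $\mathbf{B}$ be the adjacency matrix of $G$, and let
\begin{align}
	\mathbf{A} = \mathbf{B}^2 + \sigma^2 \mathbf{I}, \qquad
	\mathbf{K} = \begin{bmatrix} \sigma \mathbf{I} & \mathbf{B} \\ \mathbf{B} & - \sigma \mathbf{I} \end{bmatrix}.
	\label{eq:mat}
\end{align}
In block matrices, the indices of each block are located at the corresponding vertices.
The matrix $\mathbf{A}$ is SPD, has $31$ nonzero entries per row, and satisfies $\kappa_2(\mathbf{A}) \leq 37 / \sigma^2$.
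The matrix $\mathbf{K}$ is indefinite, has $7$ nonzero entries per row, and satisfies $\kappa_2(\mathbf{K}) \leq \sqrt{37} / \sigma$.

Let $\mathbf{B}_r$ be the $0$--$1$ matrix indicating the pairs of vertices at distance $r$.
Define $\tau$, $\rho$, and $h$ by
\begin{align*}
	2 \sqrt{5} \sinh \tau = \sigma, \qquad \rho = e^{-\tau} / \sqrt{5}, \qquad h = 6 \rho + \sigma.
\end{align*}
Then $\rho^{-1} - 5 \rho = \sigma$, $\sigma / 5 \leq \tau \leq \sigma / 4$, and $h = \rho + \rho^{-1} \in [2.6, 3.2]$.
The next lemma is the classical computation of the Green function of a regular tree (cf.\ \cite{Kesten1959}).

\begin{lemma} \label{lm:green}
Let $R = \Gamma^3$ and
\begin{align*}
	\mathbf{X}_0 = \frac{1}{h} \sum_{0 \leq r \leq R, \ r \ \mathrm{even}} (-1)^{r/2} \rho^r \mathbf{B}_r.
\end{align*}
Then $\| \sigma \mathbf{A}^{-1} - \mathbf{X}_0 \|_\Fr \leq \eta \sqrt{n}$ and $\tr \mathbf{A}^{-1} \leq n / (2 \sigma)$.
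\end{lemma}
\begin{proof}
Since the girth exceeds $2R + 2$, we have $\mathbf{B} \mathbf{B}_1 = \mathbf{B}_2 + 6 \mathbf{I}$ and $\mathbf{B} \mathbf{B}_r = \mathbf{B}_{r+1} + 5 \mathbf{B}_{r-1}$ for $2 \leq r \leq R$.
The number $\zeta = - \mathrm{i} \rho$ satisfies $\zeta^{-1} + 5 \zeta = \mathrm{i} \sigma$.
Hence,
\begin{align*}
	(\mathbf{B} - \mathrm{i} \sigma \mathbf{I}) \sum_{r=0}^R \zeta^r \mathbf{B}_r = - \mathrm{i} h \mathbf{I} + \zeta^R \mathbf{B}_{R+1} - 5 \zeta^{R+1} \mathbf{B}_R.
\end{align*}
The last two terms together have Frobenius norm at most $\sqrt{12 n} \, e^{-\tau R}$.
Multiply by $(\mathrm{i} / h) (\mathbf{B} - \mathrm{i} \sigma \mathbf{I})^{-1}$ and take imaginary parts.
Since $(\mathbf{B} - \mathrm{i} \sigma \mathbf{I})^{-1} = (\mathbf{B} + \mathrm{i} \sigma \mathbf{I}) \mathbf{A}^{-1}$ has norm at most $1 / \sigma$, we obtain
\begin{align*}
	\| \sigma \mathbf{A}^{-1} - \mathbf{X}_0 \|_\Fr \leq 2 \sigma^{-1} e^{-\tau R} \sqrt{n} \leq \eta \sqrt{n},
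\end{align*}
where we used $\tau R \geq 2 \Gamma^2$ and $2 / \sigma \leq \Gamma$.
It follows that $\sigma \tr \mathbf{A}^{-1} \leq n / h + \eta n \leq n / 2$.
\end{proof}

\subsection{Linked pairs of vertices.}
In this subsection, we fix a $(p, \Gamma)$-method whose input and output have one entry at each vertex, and whose work satisfies $W \leq n \Gamma / 1000$.

List the rows of the matrices $\mathbf{F}_j$ of the products and solves in the order of $j$.
Within a solve, use an ordering in which $\mathbf{F}_j$ is lower triangular.
If a row located at $u$ has a nonzero entry in a column located at $v \neq u$, we call $\{ u, v \}$ a \emph{wire} of the row.
A row has at most $6^{p+1} \leq n / 800$ distinct wires, and these numbers add up to at most $W$.
Cut the list greedily into consecutive \emph{stages} $1, \dots, s$, so that in each stage they add up to at most $n / 400$.
In every stage but the last, the sum exceeds $n / 800$.
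Hence,
\begin{align}
	s \leq 800 W / n + 1 \leq \Gamma.
	\label{eq:s}
\end{align}
We say that an ordered pair $(u, v)$ is \emph{linked} if one can go from $u$ to $v$ along a chain of at most $4 \Gamma^7$ wires with nondecreasing stage numbers.
Wires may be traversed in either direction, and the chain may be empty.

For $I = \{ j_1 < \dots < j_l \} \subseteq \{ 1, \dots, m \}$, let $\mathbf{T}_I = \mathbf{J}_\mathrm{out} \mathbf{S}_{j_l} \cdots \mathbf{S}_{j_1} \mathbf{J}_\mathrm{in}$.

\begin{lemma} \label{lm:approx}
For each $I$, there is a real matrix $\tilde{\mathbf{T}}_I$ whose $(v, u)$ entry vanishes unless $(u, v)$ is linked, and which satisfies $\| \mathbf{T}_I - \tilde{\mathbf{T}}_I \|_\Fr \leq (2 \Gamma)^{\Gamma + 3} \eta \sqrt{n}$.
\end{lemma}
\begin{proof}
We replace each step $\mathbf{S}$ by a matrix $\tilde{\mathbf{S}}$.
Let $\tilde{\mathbf{S}} = \mathbf{S}$ for a product and $\tilde{\mathbf{S}} = \mathbf{0}$ for a low-rank step.

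For a solve $\mathbf{S} = \mathbf{F}^{-1}$, the stages partition $\mathbf{F}$ as a block lower triangular matrix.
Let $\boldsymbol{\Delta}$ be its block diagonal part.
Then $\boldsymbol{\Delta}^{-1}$ is the block diagonal part of $\mathbf{F}^{-1}$, so both $\boldsymbol{\Delta}$ and $\boldsymbol{\Delta}^{-1}$ have norm at most $\Gamma$.
Put $d = \Gamma^6$, $\mathbf{E} = \mathbf{I} - \Gamma^{-2} \boldsymbol{\Delta}^\T \boldsymbol{\Delta}$, and
\begin{align*}
	\mathbf{Z} = \Gamma^{-2} \sum_{i=0}^{d-1} \mathbf{E}^i \boldsymbol{\Delta}^\T = (\mathbf{I} - \mathbf{E}^d) \boldsymbol{\Delta}^{-1}.
\end{align*}
Since $\| \mathbf{E}^d \| \leq (1 - \Gamma^{-4})^d \leq \eta$, we have $\| \mathbf{Z}^{-1} - \boldsymbol{\Delta} \| \leq 2 \Gamma \eta$.
Therefore,\begin{align}
	\tilde{\mathbf{S}} = (\mathbf{Z}^{-1} + \mathbf{F} - \boldsymbol{\Delta})^{-1} = \sum_{i \geq 0} [\mathbf{Z} (\boldsymbol{\Delta} - \mathbf{F})]^i \mathbf{Z}
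	\label{eq:Stilde}
\end{align}
satisfies $\| \tilde{\mathbf{S}} \| \leq 2 \Gamma$ and $\| \tilde{\mathbf{S}} - \mathbf{S} \| \leq 4 \Gamma^3 \eta$.
The sum is finite because $\boldsymbol{\Delta} - \mathbf{F}$ is strictly block lower triangular.

Define $\tilde{\mathbf{T}}_I$ using the $\tilde{\mathbf{S}}_j$.
A nonzero entry of $\mathbf{Z}$ gives a chain of at most $2d - 1$ wires of one block.
A nonzero entry of $\boldsymbol{\Delta} - \mathbf{F}$ leads into a later block along at most one wire of that block.
A product uses at most one wire.
The steps and stages together divide the list of rows into at most $m + s \leq 2 \Gamma$ blocks.
By \eqref{eq:Stilde}, a nonzero entry of $\tilde{\mathbf{T}}_I$ thus gives a chain of at most $2d \cdot 2 \Gamma = 4 \Gamma^7$ wires with nondecreasing stage numbers.

For every step and every matrix $\mathbf{V}$ with $n$ columns,
\begin{align*}
	\| (\mathbf{S} - \tilde{\mathbf{S}}) \mathbf{V} \|_\Fr \leq 4 \Gamma^3 \eta \sqrt{n} \, \| \mathbf{V} \|.
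\end{align*}
For a low-rank step, this follows from $n^{0.495} \leq \eta \sqrt{n}$.
Replacing the factors of $\mathbf{T}_I$ one at a time gives the bound $m (2 \Gamma)^{m-1} \cdot 4 \Gamma^3 \eta \sqrt{n} \leq (2 \Gamma)^{\Gamma + 3} \eta \sqrt{n}$.
\end{proof}

From now on, we identify a wire with the unique shortest path of $G$ joining its ends.
Long wires of a single stage may cover all of $G$.
The next lemma shows that they nevertheless offer a choice of direction at only a few vertices.
A graph homomorphism $\varphi \colon \Theta \to G$ is an \emph{immersion} if it is injective on the neighbors of each vertex.
A walk in $G$ \emph{lifts} to $\Theta$ if it is the image of a walk in $\Theta$.

\begin{lemma} \label{lm:fold}
For each stage $j$, there are an immersion $\Theta_j \to G$ and a set $U_j$ of at most $n / 100$ vertices of $G$ with the following properties.
\begin{enumerate}
	\item Every chain of wires of stage $j$ lifts to $\Theta_j$.
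	\item Every vertex outside $U_j$ has at most $p$ preimages in $\Theta_j$, each of degree at most $2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the stage have $w \leq n / 400$ distinct wires with $w'$ distinct ends.
Take one vertex, called a terminal, for each end.
For each wire, join the two terminals by a new copy of its path.
This graph maps homomorphically to $G$ and has property 1.
It has at most $(p + 1) w \leq 2 p w$ vertices, and its number of edges minus its number of vertices is $w - w'$.

As long as two distinct vertices have a common neighbor and the same image, identify them and merge parallel edges.
This is the folding of \cite{Stallings1983}.
It preserves property 1 and ends with an immersion $\Theta_j \to G$.
Each fold removes one vertex and at least one edge, so
\begin{align*}
	\sum_{x \in \Theta_j} (\deg x - 2) \leq 2 (w - w').
\end{align*}
An interior vertex of a wire has two neighbors with different images, and these are never identified.
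Hence, at most $w'$ vertices of $\Theta_j$ have degree $1$, and none has degree $0$.
It follows that at most $2w$ vertices have degree at least $3$.

Let $U_j$ consist of the images of these vertices and of the vertices of $G$ with more than $p$ preimages.
There are at most $2w$ of the latter, so $| U_j | \leq 4 w \leq n / 100$.
\end{proof}

\begin{lemma} \label{lm:count}
Let $1 \leq r \leq \Gamma^3$ and $r \geq C_0 (W / n) \log p$.
Then at most half of the $6 \cdot 5^{r-1} n$ ordered pairs at distance $r$ are linked.
\end{lemma}
\begin{proof}
If $W \leq n / 4$, at most $n / 2$ vertices are ends of wires, and the lemma follows.
Assume $W > n / 4$.
Then $s \leq 804 W / n$ by \eqref{eq:s}.

Let $(u, v)$ be a linked pair at distance $r$.
Its chain is a concatenation of $s$ walks, possibly empty, of which the $j$th lifts to $\Theta_j$.
Under an immersion, a backtracking pair of edges lifts to a backtracking pair.
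Hence, the $j$th walk still lifts after all its backtracks have been cancelled.
Cancelling the remaining backtracks at the junctions only removes initial and final parts of these walks.
What remains is a nonbacktracking walk from $u$ to $v$ of length at most $4 p \Gamma^7$.
Its union with the shortest path from $u$ to $v$ has fewer than $p \Gamma^8$ edges and is therefore a tree.
So the two coincide.

Thus, the shortest path $v_0 v_1 \cdots v_r$ of a linked pair consists of $s$ consecutive pieces, possibly empty, of which the $j$th lifts to $\Theta_j$.
By the binomial theorem, the number of choices of their lengths is
\begin{align}
	\binom{r + s - 1}{s - 1} \leq 1.01^r \, 101^{s-1}.
	\label{eq:binom}
\end{align}
Fix the lengths, and let $j(i)$ be the number of the piece containing the $i$th edge $v_{i-1} v_i$.
Call this edge \emph{ordinary} if $v_{i-1} \notin U_{j(i)}$.
Let $f$ be the number of ordinary edges of the path.

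First, we count the paths with $f \leq r / 100$.
Let $\boldsymbol{\Lambda}_j$ be the diagonal matrix with entries $1$ on $U_j$ and $1 / 100$ elsewhere, and let $\mathbf{1}$ be the vector of ones.
Then $\| \boldsymbol{\Lambda}_j^{1/2} \mathbf{1} \|^2 \leq n / 50$.
Lemma~\ref{lm:lps} gives $\| \mathbf{B} - (6 / n) \mathbf{1} \mathbf{1}^\T \| \leq 2 \sqrt{5}$, so that
\begin{align*}
	\| \boldsymbol{\Lambda}_j^{1/2} \mathbf{B} \boldsymbol{\Lambda}_{j'}^{1/2} \| \leq 2 \sqrt{5} + 6 / 50 < 4.6
\end{align*}
for all $j$ and $j'$.
The sum of $100^{-f}$ over all walks of length $r$ in $G$ is
\begin{align*}
	\mathbf{1}^\T \boldsymbol{\Lambda}_{j(1)} \mathbf{B} \boldsymbol{\Lambda}_{j(2)} \mathbf{B} \cdots \boldsymbol{\Lambda}_{j(r)} \mathbf{B} \mathbf{1} \leq 6 \cdot 4.6^{r-1} n.
\end{align*}
Hence, the fraction of all pairs at distance $r$ whose path has $f \leq r / 100$ is at most
\begin{align}
	0.92^{r-1} \, 100^{r/100} \leq 2 \cdot 0.985^r.
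	\label{eq:few}
\end{align}

Next, we count the paths with $f > r / 100$ whose pieces lift.
Generate a walk at random as follows, starting from a uniformly distributed vertex $v_0$.
When the $i$th edge is to be chosen, it is already known whether it is ordinary.
\begin{itemize}
	\item If the edge is not ordinary, or is the first ordinary edge of its piece, choose it uniformly among the $5$ nonbacktracking possibilities, or among $6$ if $i = 1$.
	\item At the first ordinary edge of a piece $j$, also choose uniformly one of the at most $p$ preimages of $v_{i-1}$ in $\Theta_j$.
	For the rest of the piece, follow the lift starting there, which is unique if it exists.
	\item At a later ordinary edge of the piece, the lift is at a vertex of degree at most $2$, and has just used one of its edges.
	Continue along the other one.
\end{itemize}
Abort if a required preimage or edge does not exist.
A given path of the kind being counted requires at most $r - f + s$ choices of an edge and $s$ choices of a preimage.
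It is therefore generated with probability at least $(6 n \, p^s \, 5^{0.99 r + s - 1})^{-1}$.
These probabilities add up to at most $1$.
Hence, the fraction of all pairs at distance $r$ that have such a path is at most
\begin{align}
	(5 p)^s \, 5^{-r/100} \leq (5 p)^s \, 0.985^r.
	\label{eq:many}
\end{align}

By \eqref{eq:binom}--\eqref{eq:many} and $1.01 \cdot 0.985 < e^{-1/200}$, the fraction of linked pairs is at most
\begin{align*}
	1.01^r \, 101^{s-1} \cdot 3 (5 p)^s \, 0.985^r \leq \tfrac{1}{2} (505 p)^s e^{-r/200}.
\end{align*}
Since $505 p \leq p^{10}$ and $r \geq 2000 \, s \log p$, this is at most $1 / 2$.
\end{proof}

\subsection{Work bounds.}
All our bounds follow from the next theorem.

\begin{theorem} \label{th:core}
Assume \eqref{eq:par}, and let $\bxi$ be uniformly distributed on $\{ -1, 1 \}^n$.
If a $(p, \Gamma)$-method with work $W < W_*$ maps $\bxi$ to a vector $\mathbf{y}$ with one entry at each vertex, then
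\begin{align*}
	\mathbb{E} \, \| \mathbf{y} - \sigma \mathbf{A}^{-1} \bxi \|^2 > \varepsilon^2 \, \mathbb{E} \, \bxi^\T \mathbf{A}^{-1} \bxi.
\end{align*}
\end{theorem}
\begin{proof}
Put $\nu = \sqrt{n / (2 \sigma)}$.
By Lemma~\ref{lm:green}, the right-hand side is at most $\varepsilon^2 \nu^2$.
Since $W_* \leq n \Gamma / 1000$, the preceding subsection applies.
Let $\mathbf{Y}$ be obtained from $\mathbf{X}_0$ by setting the $(v, u)$ entry to zero whenever $(u, v)$ is linked.

Let $t$ be the least even integer not smaller than $\sigma^{-1} \log(1/\varepsilon)$.
The interval $[t, t + 2 / \sigma]$ contains at least $1 / \sigma$ even integers $r$.
By \eqref{eq:par} and \eqref{eq:Wstar}, each of them satisfies the assumptions of Lemma~\ref{lm:count}.
Each therefore contributes to $\| \mathbf{Y} \|_\Fr^2$ at least
\begin{align*}
	3 \cdot 5^{r-1} n \, \frac{\rho^{2r}}{h^2} = \frac{0.6 \, n}{h^2} e^{-2 \tau r} \geq \frac{n}{50} e^{-\sigma t / 2}.
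\end{align*}
Using $\sigma t \leq \log(1/\varepsilon) + 2$ and $\varepsilon \leq 1 / 50$, we obtain
\begin{align}
	\| \mathbf{Y} \|_\Fr \geq \frac{\nu}{5} e^{-\sigma t / 4} \geq 0.12 \, \varepsilon^{1/4} \nu \geq 2 \varepsilon \nu.
	\label{eq:Y}
\end{align}

We now show that $\mathbf{Y} \bxi$ is correlated with the solution but not with the output.
Since $\langle \mathbf{Y}, \mathbf{X}_0 \rangle = \| \mathbf{Y} \|_\Fr^2$, Lemma~\ref{lm:green} gives
\begin{align}
	\mathbb{E} \, (\mathbf{Y} \bxi)^\T \sigma \mathbf{A}^{-1} \bxi = \langle \mathbf{Y}, \sigma \mathbf{A}^{-1} \rangle \geq \| \mathbf{Y} \|_\Fr^2 - \eta \sqrt{n} \, \| \mathbf{Y} \|_\Fr.
	\label{eq:sol}
\end{align}
On the other hand, $\mathbf{y} = \sum_I c_I(\bxi) \mathbf{T}_I \bxi$, where the sum has $2^m$ terms and $| c_I(\bxi) | \leq \Gamma^{m+1}$.
For a real matrix $\mathbf{Q}$, the variable $\bxi^\T \mathbf{Q} \bxi$ has mean $\tr \mathbf{Q}$ and variance at most $2 \| \mathbf{Q} \|_\Fr^2$.
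Moreover, $\langle \mathbf{Y}, \tilde{\mathbf{T}}_I \rangle = 0$, $\| \mathbf{T}_I \| \leq \Gamma^\Gamma$, and $\eta \sqrt{n} \geq 1$.
Hence, Lemma~\ref{lm:approx} gives
\begin{align*}
	\mathbb{E} \, | \bxi^\T \mathbf{Y}^\T \mathbf{T}_I \bxi |
	& \leq | \langle \mathbf{Y}, \mathbf{T}_I - \tilde{\mathbf{T}}_I \rangle | + \sqrt{2} \, \| \mathbf{Y} \|_\Fr \| \mathbf{T}_I \| \\
	& \leq 2 (2 \Gamma)^{\Gamma + 3} \eta \sqrt{n} \, \| \mathbf{Y} \|_\Fr.
\end{align*}
Summing over $I$ and using $\Gamma \geq 100$, we get
\begin{align}
	\mathbb{E} \, | (\mathbf{Y} \bxi)^\T \mathbf{y} | \leq (2 \Gamma)^{2 \Gamma + 4} \eta \sqrt{n} \, \| \mathbf{Y} \|_\Fr \leq e^{-\Gamma^2 / 2} \sqrt{n} \, \| \mathbf{Y} \|_\Fr.
	\label{eq:out}
\end{align}

Since $\mathbb{E} \, \| \mathbf{Y} \bxi \|^2 = \| \mathbf{Y} \|_\Fr^2$, the Cauchy--Schwarz inequality and \eqref{eq:Y}--\eqref{eq:out} yield
\begin{align*}
	\left( \mathbb{E} \, \| \mathbf{y} - \sigma \mathbf{A}^{-1} \bxi \|^2 \right)^{1/2} \geq 2 \varepsilon \nu - 2 e^{-\Gamma^2 / 2} \sqrt{n} > \varepsilon \nu.
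\end{align*}
The last inequality holds because $\varepsilon \geq e^{-\Gamma}$ and $\nu \geq \sqrt{n / 2}$.
\end{proof}

\begin{theorem} \label{th:main}
Assume \eqref{eq:par}, and let $\mathbf{A}$ and $\mathbf{K}$ be given by \eqref{eq:mat}.
Suppose that a $(p, \Gamma)$-method does one of the following for all $\mathbf{b}$.
\begin{enumerate}
	\item It returns $\mathbf{x}$ with $\| \mathbf{x} - \mathbf{A}^{-1} \mathbf{b} \|_\mathbf{A} \leq \varepsilon \| \mathbf{A}^{-1} \mathbf{b} \|_\mathbf{A}$.
	\item It returns $\mathbf{x}$ with $\| \mathbf{x} - \mathbf{K}^{-1} \mathbf{b} \| \leq \varepsilon \| \mathbf{K}^{-1} \mathbf{b} \|$.
\end{enumerate}
Then its work is at least $W_*$.
\end{theorem}
\begin{proof}
In the first case, take $\mathbf{b} = \bxi$ and $\mathbf{y} = \sigma \mathbf{x}$, and use $\sigma \| \cdot \| \leq \| \cdot \|_\mathbf{A}$.
In the second case, take $\mathbf{b} = (\bxi, \mathbf{0})$ and let $\mathbf{y}$ be the first block of $\mathbf{x}$.
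Here, $\mathbf{K}^{-1} \mathbf{b} = (\sigma \mathbf{A}^{-1} \bxi, \mathbf{B} \mathbf{A}^{-1} \bxi)$ has squared norm $\bxi^\T \mathbf{A}^{-1} \bxi$.
In both cases, $\bxi \mapsto \mathbf{y}$ is a $(p, \Gamma)$-method with the same work, and
\begin{align}
	\| \mathbf{y} - \sigma \mathbf{A}^{-1} \bxi \|^2 \leq \varepsilon^2 \, \bxi^\T \mathbf{A}^{-1} \bxi \quad \mbox{for all } \bxi.
	\label{eq:red}
\end{align}
Theorem~\ref{th:core} gives $W \geq W_*$.
\end{proof}

With $\sigma = \sqrt{37 / \kappa}$, the first case gives \eqref{eq:informal}.
With $\sigma = \sqrt{37} / \kappa$, the second gives $\Omega(n \kappa \log(1/\varepsilon) / \log p)$.
For fixed $p$, unpreconditioned CG and CGNE, respectively, attain these orders.

\begin{remark}
Theorem~\ref{th:core} uses the same distribution of right-hand sides for all methods.
Its conclusion therefore also holds for orderings and factors drawn at random independently of $\bxi$, provided that each realization is a $(p, \Gamma)$-method with work less than $W_*$.
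\end{remark}

\subsection{Splitting matrices and SSOR inner iterations.} \label{sec:split}
Consider a splitting $\mathbf{A} = \mathbf{M} - \mathbf{N}$.
As in \cite{Morikuni2015}, $\ell$ inner iterations have the preconditioning matrix $\mathbf{C}^{(\ell)} = \sum_{i=0}^{\ell-1} (\mathbf{M}^{-1} \mathbf{N})^i \mathbf{M}^{-1}$.
The $k$th iterate of CG, MINRES, or GMRES with this preconditioner satisfies
\begin{align}
	\mathbf{x}_k \in \mathcal{K}_k (\mathbf{C}^{(\ell)} \mathbf{A}, \mathbf{C}^{(\ell)} \mathbf{b}) \subseteq \mathcal{K}_{k \ell} (\mathbf{M}^{-1} \mathbf{A}, \mathbf{M}^{-1} \mathbf{b}),
	\label{eq:kry}
\end{align}
where $\mathcal{K}_k$ denotes the Krylov subspace of order $k$ (cf.\ \cite{DuboisGreenbaumRodrigue1979}).
For such iterates, no assumption on the outer coefficients is needed.
This follows from a standard bound on the roots of an optimal polynomial.

\begin{lemma} \label{lm:roots}
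Let $\mathbf{Q}$ be real and nonsingular, let $\mathbf{e}$ be real, and let $\| \cdot \|_*$ be the norm of a real inner product.
Among the real polynomials of degree at most $k$ with $\phi(0) = 1$ that minimize $\| \phi(\mathbf{Q}) \mathbf{e} \|_*$, let $\phi$ have least degree.
Then $\phi(\lambda) = \prod_i (1 - \alpha_i \lambda)$ with $| \alpha_i | \leq \| \mathbf{Q}^{-1} \|_*$.
\end{lemma}
\begin{proof}
Separating real and imaginary parts shows that $\phi$ is also a minimizer of least degree among complex polynomials.
Hence, $\mathbf{u} = \prod_{j \neq i} (\mathbf{I} - \alpha_j \mathbf{Q}) \mathbf{e}$ is nonzero, and $\alpha_i$ minimizes $\| \mathbf{u} - \alpha \mathbf{Q} \mathbf{u} \|_*$ over $\alpha \in \mathbb{C}$.
Therefore, $| \alpha_i | \leq \| \mathbf{u} \|_* / \| \mathbf{Q} \mathbf{u} \|_*$.
\end{proof}

\begin{theorem} \label{th:split}
Assume \eqref{eq:par}.
Let $\mathbf{M} = \mathbf{F}_1 \mathbf{F}_2$, where each $\mathbf{F}_i$ is nonsingular and triangular, has range at most $p$, and satisfies $\kappa_2(\mathbf{F}_i) \leq \Gamma$.
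Suppose that for all $\mathbf{b}$ there is an iterate \eqref{eq:kry} with relative $\mathbf{A}$-norm error at most $\varepsilon$.
Then
\begin{align*}
	k \ell \, [\nnz(\mathbf{F}_1) + \nnz(\mathbf{F}_2)] \geq W_* / 16.
\end{align*}
The same holds for splittings of $\mathbf{K}$, with the relative $2$-norm error.
\end{theorem}
\begin{proof}
Each $\mathbf{F}_i$ has at least $n$ nonzero entries, so the claim is clear if $3 k \ell > \Gamma$.
Assume $3 k \ell \leq \Gamma$.
The larger subspace in \eqref{eq:kry} does not depend on the scaling of $\mathbf{M}$, so we may take $\| \mathbf{F}_i \| = 1$.
Then $\| \mathbf{A}^{-1} \mathbf{M} \|_\mathbf{A} \leq \sigma^{-2}$.
By Lemma~\ref{lm:roots}, the best approximation in this subspace results from at most $k \ell$ updates
\begin{align*}
	\mathbf{x} \leftarrow \mathbf{x} + \alpha_i \mathbf{F}_2^{-1} \mathbf{F}_1^{-1} (\mathbf{b} - \mathbf{A} \mathbf{x}), \qquad | \alpha_i | \leq \sigma^{-2}.
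\end{align*}
They form a $(p, \Gamma)$-method with work at most $k \ell \, [\nnz(\mathbf{F}_1) + \nnz(\mathbf{F}_2) + 30 n]$.
Theorem~\ref{th:main} gives the claim.
For $\mathbf{K}$, use $\| \mathbf{K}^{-1} \mathbf{M} \| \leq \sigma^{-1}$ in the same way.
\end{proof}

\begin{remark}
Theorem~\ref{th:split} applies to incomplete Cholesky splittings $\mathbf{M} = \mathbf{F} \mathbf{F}^\T$ of range at most $p$, for any ordering and any rule for the entries.
Let $\hat{\kappa}$ be the ratio of the extreme eigenvalues of $\mathbf{M}^{-1} \mathbf{A}$.
Then $\kappa_2(\mathbf{F})^2 \leq \kappa_2(\mathbf{A}) \hat{\kappa}$.
Thus, the assumption $\kappa_2(\mathbf{F}) \leq \Gamma$ holds whenever $\mathbf{M}$ does not increase the condition number.
\end{remark}

For SSOR, no assumption on the factors remains.
Write $\mathbf{A} = \mathbf{L} + \mathbf{D} + \mathbf{L}^\T$, where $\mathbf{D}$ is diagonal and $\mathbf{L}$ is strictly lower triangular in an arbitrary ordering.
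For real $\omega \neq 0, 2$, the SSOR splitting matrix is a nonzero multiple of the SPD matrix
\begin{align*}
	\mathbf{P}_\omega = (\omega^{-1} \mathbf{D} + \mathbf{L}) \mathbf{D}^{-1} (\omega^{-1} \mathbf{D} + \mathbf{L}^\T).
\end{align*}
We include $\omega \notin (0, 2)$, since divergent inner iterations can still give a definite preconditioner \cite{Morikuni2015}.

\begin{theorem} \label{th:ssor}
Assume \eqref{eq:par} with $p = 2$.
Use $\ell$ SSOR inner iterations for $\mathbf{A}$, with any ordering and any real $\omega \neq 0, 2$.
If for all $\mathbf{b}$ there is an iterate \eqref{eq:kry} with relative $\mathbf{A}$-norm error at most $\varepsilon$, then $k \ell \geq W_* / (512 n)$.
\end{theorem}
\begin{proof}
Let $0 < \omega < 2$ and $\mathbf{F} = \mathbf{D} + \omega \mathbf{L}$.
Since $\mathbf{D} = (6 + \sigma^2) \mathbf{I}$, the splitting matrix is a multiple of $\mathbf{F} \mathbf{F}^\T$.
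The symmetric part of $\mathbf{F}$ is $(1 - \omega / 2) \mathbf{D} + (\omega / 2) \mathbf{A}$, whose eigenvalues are at least $\sigma^2$.
Also, $\| \mathbf{L} \| \leq 30$.
Hence, $\kappa_2(\mathbf{F}) \leq 67 / \sigma^2 \leq \Gamma$.
Theorem~\ref{th:split} applies with $\nnz(\mathbf{F}) = 16 n$.

Now let $\omega \notin [0, 2]$.
Put $\omega' = \omega / (\omega - 1) \in (0, 2)$ and $\gamma = 1 - 2 / \omega > 0$.
Expanding the products gives $\mathbf{P}_{\omega'} = \mathbf{P}_\omega + \gamma \mathbf{A}$.
Hence, $\mathbf{P}_\omega^{-1} \mathbf{A}$ and $\mathbf{P}_{\omega'}^{-1} \mathbf{A}$ have a common $\mathbf{A}$-orthogonal basis of eigenvectors.
An eigenvalue $\lambda$ of the former corresponds to the eigenvalue $\psi(\lambda) = \lambda / (1 + \gamma \lambda)$ of the latter.
The CG polynomial for $\mathbf{P}_\omega$ has positive roots $\theta_i$, and
\begin{align*}
	\left| 1 - \frac{\psi(\lambda)}{\psi(\theta_i)} \right| = \frac{| 1 - \lambda / \theta_i |}{1 + \gamma \lambda} \leq \left| 1 - \frac{\lambda}{\theta_i} \right|.
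\end{align*}
Thus, for every $\mathbf{b}$, the least error in the larger subspace of \eqref{eq:kry} is no greater for $\omega'$ than for $\omega$.
The proof of Theorem~\ref{th:split} uses only this least error, so the first case gives the claim.
\end{proof}

\section{Application to least squares problems.} \label{sec:ls}
Consider \eqref{eq:ls} with one of the matrices
\begin{align*}
	A_0 = \begin{bmatrix} \mathbf{B} \\ \sigma \mathbf{I} \end{bmatrix} \in \mathbb{R}^{2n \times n}, \qquad
	A_1 = \frac{1}{\sqrt{2}} \begin{bmatrix} A_0 & A_0 \end{bmatrix} \in \mathbb{R}^{2n \times 2n}.
\end{align*}
The matrix $A_0$ has full column rank and at most $6$ nonzero entries per row, while $A_1$ has rank $n$.
Since $A_0^\T A_0 = \mathbf{A}$, both have condition number at most $\sqrt{37} / \sigma$.

\begin{theorem} \label{th:ls}
Assume \eqref{eq:par}, and let $A = A_0$ or $A = A_1$.
Suppose that for all $\boldsymbol{b}$ a $(p, \Gamma)$-method returns $\boldsymbol{x}$ with
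\begin{align*}
	\| A \boldsymbol{x} - A A^\dag \boldsymbol{b} \| \leq \varepsilon \| A A^\dag \boldsymbol{b} \|.
\end{align*}
Then its work is at least $W_*$.
\end{theorem}
\begin{proof}
Take $\boldsymbol{b} = (\mathbf{0}, \bxi)$.
Let $\mathbf{y} = \boldsymbol{x}$ for $A_0$, and let $\mathbf{y}$ be the sum of the two blocks of $\boldsymbol{x}$ divided by $\sqrt{2}$ for $A_1$.
Then $A \boldsymbol{x} = A_0 \mathbf{y}$ and $A A^\dag \boldsymbol{b} = \sigma A_0 \mathbf{A}^{-1} \bxi$.
The latter vector has squared norm $\sigma^2 \bxi^\T \mathbf{A}^{-1} \bxi$.
Since the singular values of $A_0$ are at least $\sigma$, we obtain \eqref{eq:red}.
Theorem~\ref{th:core} gives the claim.
\end{proof}

Thus, for fixed $p$, unpreconditioned CGLS is optimal among $(p, \Gamma)$-methods on these problems, up to a constant factor.

\begin{remark}
For $A = A_0$, the iterates of CGLS, LSQR, and LSMR with the inner iterations of \cite[Section~3]{Morikuni2015} satisfy \eqref{eq:kry} with $\mathbf{b} = A_0^\T \boldsymbol{b}$.
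The error in Theorem~\ref{th:ls} is their $\mathbf{A}$-norm error.
Hence, Theorems~\ref{th:split} and \ref{th:ssor} apply to them.
\end{remark}

\section{Application to minimum-norm solution problems.} \label{sec:mn}
Consider \eqref{eq:mn} with the transposes of the matrices of Section~\ref{sec:ls}.

\begin{theorem} \label{th:mn}
Assume \eqref{eq:par}, and let $A = A_0^\T$ or $A = A_1^\T$.
Suppose that for all $\boldsymbol{b}$ in the column space of $A$ a $(p, \Gamma)$-method returns $\boldsymbol{x}$ with $\| \boldsymbol{x} - A^\dag \boldsymbol{b} \| \leq \varepsilon \| A^\dag \boldsymbol{b} \|$.
Then its work is at least $W_*$.
\end{theorem}
\begin{proof}
Take $\boldsymbol{b} = \bxi$ for $A_0^\T$ and $\boldsymbol{b} = (\bxi, \bxi) / \sqrt{2}$ for $A_1^\T$.
In both cases, $A^\dag \boldsymbol{b} = A_0 \mathbf{A}^{-1} \bxi$.
This vector has second block $\sigma \mathbf{A}^{-1} \bxi$ and squared norm $\bxi^\T \mathbf{A}^{-1} \bxi$.
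Hence, the second block $\mathbf{y}$ of $\boldsymbol{x}$ satisfies \eqref{eq:red}, and Theorem~\ref{th:core} gives the claim.
\end{proof}

For fixed $p$, unpreconditioned CGNE attains this order.
For $A = A_0^\T$, the iterates of CGNE and MRNE with the inner iterations of \cite[Section~4]{Morikuni2015} have the form $A_0 \mathbf{x}_k$ with $\mathbf{x}_k$ as in \eqref{eq:kry}.
Their $2$-norm error is the $\mathbf{A}$-norm error of $\mathbf{x}_k$.
By Theorem~\ref{th:ssor}, they need $\Omega(\sigma^{-1} \log(1/\varepsilon))$ symmetric Kaczmarz sweeps in total, for every row ordering, relaxation parameter, and number of inner iterations.

\section{Conclusions.} \label{sec:conc}
We bounded from below the work of stable methods of range $p$ whose products and triangular solves are fixed independently of the right-hand side.
On explicit sparse problems, they improve on the work bounds of unpreconditioned CG, CGLS, and CGNE by at most a factor $O(\log p)$.
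In particular, the gain in order that SSOR achieves on model problems does not extend to all sparse SPD matrices, whatever the ordering and parameters.

The order $n$ of our matrices is exponential in $p \Gamma^8$.
The results therefore concern work per unknown uniformly in $n$, and say nothing about condition numbers as large as a power of $n$.
They do not cover greedy orderings, unstable solves, or couplings at arbitrary distance.
Removing both the stability and the range assumptions would give superlinear lower bounds for linear circuits computing explicit maps, a problem going back to \cite{Valiant1977}.
We do not know whether the factor $\log p$ is necessary.

\begin{thebibliography}{99}

\bibitem{Axelsson1972}
\textsc{O.~Axelsson}, {\em A generalized SSOR method}, BIT, 12 (1972), pp.~443--467.

\bibitem{BjorckElfving1979}
\textsc{{\AA}.~Bj{\"o}rck and T.~Elfving}, {\em Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations}, BIT, 19 (1979), pp.~145--163.

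\bibitem{BravermanEtAl2020}
\textsc{M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth}, {\em The gradient complexity of linear regression}, in Proc. Conference on Learning Theory, 2020.

\bibitem{Craig1955}
\textsc{E.~J. Craig}, {\em The $N$-step iteration procedures}, J. Math. and Phys., 34 (1955), pp.~64--73.

\bibitem{DemkoMossSmith1984}
\textsc{S.~Demko, W.~F. Moss, and P.~W. Smith}, {\em Decay rates for inverses of band matrices}, Math. Comp., 43 (1984), pp.~491--499.

\bibitem{DerezinskiEpperlyMeyer2026}
\textsc{M.~Derezi\'{n}ski, E.~N. Epperly, and R.~A. Meyer}, {\em The matrix-vector complexity of $Ax = b$}, arXiv:2602.04842, 2026.

\bibitem{DuboisGreenbaumRodrigue1979}
\textsc{P.~F. Dubois, A.~Greenbaum, and G.~H. Rodrigue}, {\em Approximating the inverse of a matrix for use in iterative algorithms on vector processors}, Computing, 22 (1979), pp.~257--268.

\bibitem{GreenbaumRodrigue1989}
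\textsc{A.~Greenbaum and G.~H. Rodrigue}, {\em Optimal preconditioners of a given sparsity pattern}, BIT, 29 (1989), pp.~610--634.

\bibitem{HestenesStiefel1952}
\textsc{M.~R. Hestenes and E.~Stiefel}, {\em Methods of conjugate gradients for solving linear systems}, J. Research Nat. Bur. Standards, 49 (1952), pp.~409--436.

\bibitem{HongKung1981}
\textsc{J.-W. Hong and H.~T. Kung}, {\em I/O complexity: The red-blue pebble game}, in Proc. 13th ACM Symposium on Theory of Computing, 1981, pp.~326--333.

\bibitem{HooryLinialWigderson2006}
\textsc{S.~Hoory, N.~Linial, and A.~Wigderson}, {\em Expander graphs and their applications}, Bull. Amer. Math. Soc., 43 (2006), pp.~439--561.

\bibitem{Kesten1959}
\textsc{H.~Kesten}, {\em Symmetric random walks on groups}, Trans. Amer. Math. Soc., 92 (1959), pp.~336--354.

\bibitem{KyngEtAl2016}
\textsc{R.~Kyng, Y.~T. Lee, R.~Peng, S.~Sachdeva, and D.~A. Spielman}, {\em Sparsified Cholesky and multigrid solvers for connection Laplacians}, in Proc. 48th ACM Symposium on Theory of Computing, 2016.

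\bibitem{KyngZhang2017}
\textsc{R.~Kyng and P.~Zhang}, {\em Hardness results for structured linear systems}, in Proc. 58th IEEE Symposium on Foundations of Computer Science, 2017.

\bibitem{LeeSidford2013}
\textsc{Y.~T. Lee and A.~Sidford}, {\em Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems}, in Proc. 54th IEEE Symposium on Foundations of Computer Science, 2013.

\bibitem{LubotzkyPhillipsSarnak1988}
\textsc{A.~Lubotzky, R.~Phillips, and P.~Sarnak}, {\em Ramanujan graphs}, Combinatorica, 8 (1988), pp.~261--277.

\bibitem{Morikuni2015}
\textsc{K.~Morikuni}, {\em Inner-iteration preconditioning with a symmetric splitting matrix for rank-deficient least squares problems}, arXiv preprint, 2015.

\bibitem{MorikuniHayami2013}
\textsc{K.~Morikuni and K.~Hayami}, {\em Inner-iteration Krylov subspace methods for least squares problems}, SIAM J. Matrix Anal. Appl., 34 (2013), pp.~1--22.

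\bibitem{NemirovskyYudin1983}
\textsc{A.~S. Nemirovsky and D.~B. Yudin}, {\em Problem Complexity and Method Efficiency in Optimization}, Wiley, New York, 1983.

\bibitem{PaigeSaunders1975}
\textsc{C.~C. Paige and M.~A. Saunders}, {\em Solution of sparse indefinite systems of linear equations}, SIAM J. Numer. Anal., 12 (1975), pp.~617--629.

\bibitem{Ruede2026}
\textsc{U.~R\"{u}de}, {\em Conjugate gradient methods are not efficient: Experimental study of the locality limitation}, arXiv:2601.10322, 2026.

\bibitem{ScamanEtAl2017}
\textsc{K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'{e}}, {\em Optimal algorithms for smooth and strongly convex distributed optimization in networks}, in Proc. 34th International Conference on Machine Learning, 2017.

\bibitem{Stallings1983}
\textsc{J.~R. Stallings}, {\em Topology of finite graphs}, Invent. Math., 71 (1983), pp.~551--565.

\bibitem{Valiant1977}
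\textsc{L.~G. Valiant}, {\em Graph-theoretic arguments in low-level complexity}, in Mathematical Foundations of Computer Science, Lecture Notes in Comput. Sci. 53, Springer, 1977, pp.~162--176.

\bibitem{WoodworthSrebro2016}
\textsc{B.~Woodworth and N.~Srebro}, {\em Tight complexity bounds for optimizing composite objectives}, in Advances in Neural Information Processing Systems 29, 2016.

\end{thebibliography}
\end{document}
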